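\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\HH}{\mathbb H}
\newcommand{\dH}{\dot{\mathbb H}}
\newcommand{\DD}{\mathbb D}
\newcommand{\GG}{\mathbb G}
\newcommand{\UU}{\mathbb U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\wX}{\widetilde X}
\newcommand{\rd}{\,\mathrm d}
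\newcommand{\eps}{\varepsilon}
\newcommand{\nt}[1]{\|#1\|_{L^2\LL^2}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Rates of Convergence in Probability for Space-Time Discretization of a
Nonconvex Control Problem for the Semilinear Stochastic Heat Equation, for Almost All Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tracking problem for a semilinear stochastic heat equation on a smooth convex
domain of dimension $d\le3$, with distributed control, a smooth nonlinearity with bounded
derivatives, and regular additive noise of finite rank. For almost every initial datum and
deterministic source term, in the sense of prevalence, we show that every control whose cost is
within $\eps^2$ of the infimum lies within $O(\eps)$, in probability, of a unique optimal control.
For these data, global minimizers of a finite element, semi-implicit Euler discretization converge
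with order $h+\tau^{1/2}$ in probability. We assume no convexity of the reduced cost, no
second-order condition, no smallness of the horizon or the nonlinearity, and no nondegeneracy of
the noise.
\end{abstract}

\noindent{\bf Keywords:} error estimate in probability, nonconvex stochastic optimal control,
semilinear stochastic heat equation, degenerate noise, prevalence

\medskip
\noindent{\bf AMS subject classification:} 49J20, 49K40, 65M60, 93E20

\section{Introduction}

Let $D\subset\R^d$, $d\le3$, be bounded and convex with smooth boundary, and fix $T>0$,
$\alpha\ge0$ and a deterministic target $\wX$. We want to approximate an adapted,
$\LL^2$-valued control $U^*$ which minimizes
\begin{equation}\label{cost}
\cJ(U)=\frac12\E\Bigl[\int_0^T\bigl(\|X(t)-\wX(t)\|_{\LL^2}^2+\|U(t)\|_{\LL^2}^2\bigr)\rd t
+\alpha\|X(T)-\wX(T)\|_{\LL^2}^2\Bigr],
\end{equation}
where $X$ solves the semilinear stochastic heat equation ({\bf SPDE})
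\begin{equation}\label{spde}
\mathrm dX(t)=\bigl[\Delta X(t)+F(X(t))+f(t)+U(t)\bigr]\rd t+\sigma(t)\rd W(t),\qquad X(0)=X_0,
\end{equation}
with zero Dirichlet data. The Wiener process $W$ takes values in $\R^m$, and $m=1$ is allowed.
The function $F:\R\to\R$ is smooth with bounded derivatives and $F(0)=0$; an example is
$F(x)=c\sin x$ with arbitrary $c$. The source $f$ is deterministic, and $\wX$ and $\sigma$ are
deterministic and regular as specified in Assumption (A) below. We call this stochastic nonconvex
control problem {\bf SNC}.

For $F=0$ it is the linear-quadratic problem {\bf SLQ}, which Prohl and Wang \cite{PW21} proposed
as a prototype for the numerical analysis of control problems with SPDEs. Building on
\cite{DP16}, they proved the strong order $h+\tau^{1/2}$ for piecewise constant controls and
arbitrary $T$. Later work covers linear noise \cite{PW22}, boundary control \cite{BST,ZL}, and
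Riccati-based schemes and higher orders \cite{PW24}. All these problems are uniformly convex, and
the coercivity of the Hessian of the reduced cost is the starting point of the error analysis in
\cite{PW21}.

A nonlinearity destroys this property. Deterministic tracking problems can already have several
global minimizers \cite{Pig,CH}, and their error analysis usually postulates a second-order
sufficient condition at the unknown solution; see e.g.~\cite{NV}. Problem {\bf SNC} has a further
difficulty: the control-to-state map is not compact, since nothing is smoothed in $\omega$. Weak
compactness therefore yields neither an optimal control adapted to $W$, nor convergence of discrete
minimizers. Dynamic programming helps when the value function is regular. This is known under
smoothing or structure conditions on the noise \cite{FGS}, and under convexity-type assumptions
\cite{dFSW}, but these do not cover a large nonlinearity together with a scalar Wiener process.
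The rates in \cite{SVW} for stochastic reaction-diffusion equations concern the cost. We know of no
earlier rate for the optimal {\em controls} of {\bf SNC} without such assumptions.

Our first goal is a substitute for coercivity. Theorem \ref{stab} provides a set $\GG$ of data
$(X_0,f)$ in $(\HH^1_0\cap\HH^2)\times C([0,T];\LL^2)$ for which {\bf SNC} has a unique solution
$U^*$, and
\begin{equation}\label{intro1}
\cJ(U)<\cJ(U^*)+\eps^2\quad\Longrightarrow\quad
\PP\bigl[\|U-U^*\|_{L^2(0,T;\LL^2)}>K\eps\bigr]\le\frac{C}{(\ln K)^{1/8}}\qquad\forall\,K\ge2 .
\end{equation}
The constant depends on the data, but not on $\eps$, $K$ or $U$. The set $\GG$ is {\em prevalent}
\cite{HSY}: there is one Gaussian perturbation which, added to any datum, lands in $\GG$ almost
surely. In particular $\GG$ is dense. The perturbation only gives a meaning to `almost every'; for
data in $\GG$ the sole randomness is $W$. Some data must be excluded, by Example \ref{example}.

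Our second goal is to extend the order of \cite{PW21} to {\bf SNC}. We use the discretization of
that paper, with $F$ treated explicitly. For data in $\GG$, Theorem \ref{rate} shows that discrete
controls which are globally optimal up to $\tau+h^2$ satisfy
\begin{equation}\label{intro2}
\PP\bigl[\|U_{h\tau}-U^*\|_{L^2(0,T;\LL^2)}>K(h+\tau^{1/2})\bigr]\le\frac C{(\ln K)^{1/8}}
\qquad\forall\,K\ge2,
\end{equation}
with no coupling between $h$ and $\tau$. This is convergence with a rate in probability, as used
for nonlinear SPDEs in \cite{Pri,CP}. We also obtain convergence in mean square, but we do not
prove the order $h+\tau^{1/2}$ in that norm.

The proof is guided by deterministic control in finite dimensions, where the value function is
semiconcave and its points of regularity give uniqueness and stability \cite{CS}. Two steps need
new arguments. First, Alexandrov's theorem on second derivatives fails in infinite dimensions; see
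\cite{BG}. We prove instead an almost everywhere bound for the difference quotients of the value
along an Ornstein--Uhlenbeck semigroup on the data. Its noise has to be so rough that, for
$d=2,3$, the trace term in the generator diverges. The divergence cancels against the drift term
in a Wick product, which we estimate with a splitting in the spirit of Da Prato and Debussche
\cite{DPD}. Second, derivatives of the value with respect to deterministic data only see
expectations of the optimal control. We pass to pathwise information through the fact that the
regret of a control is a supermartingale. It bounds from below the time that two nearly optimal
states need to double their distance. Counting the doublings gives \eqref{intro1}; this use of
maximal functions at all scales is related to the estimates for flows of Crippa and De Lellis
\cite{CDL}.

Section \ref{pre} collects notation and facts on nearly optimal controls. Section \ref{second}
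proves the second-order bound for the value. The stability estimate is derived in Section
\ref{stability}, and the rate of convergence in Section \ref{rates}.

\section{Preliminaries}\label{pre}

\subsection{Notation --- spaces, data and finite elements}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $\LL^2=L^2(D)$, and
$\HH^s=H^s(D)$. Let $A=-\Delta$ be the Dirichlet Laplacian, with eigenvalues $\lambda_j$ and
orthonormal eigenfunctions $e_j$. The space $\dH^s$ has the norm $\|x\|_s=\|A^{s/2}x\|$. For
functions of time we put
\[
|y|_s=\esssup_t\|y(t)\|_s,\qquad |y|=|y|_0,\qquad \nt{u}^2=\int\|u(t)\|^2\rd t .
\]
The letters $C$ and $q$ denote a generic constant and a generic exponent. We fix
\begin{equation}\label{exponents}
\gamma=\tfrac78,\qquad \nu=\tfrac{15}8,\qquad \rho=\gamma+\nu,\qquad \beta=\gamma+\rho=\tfrac{29}8 .
\end{equation}
What matters is that $\gamma<1$ and $\nu<2$, while $\nu$, $2\gamma=\beta-\nu$ and $\beta-2$ exceed
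$3/2$. The following facts are standard \cite{RS,Tho}.
\begin{itemize}
\item $\|e^{-tA}x\|_{s+2a}\le Ct^{-a}\|x\|_s$ for $a\ge0$, and
$\sum_j\lambda_j^{-s}\ln(2+\lambda_j)<\infty$ for $s>3/2$.
\item $\dH^\nu=\HH^\nu\cap\HH^1_0$ and $\dH^\beta\subset\mathbb K:=\HH^\beta\cap\HH^1_0$. The
embedding $\mathbb K\subset\dH^\nu$ is Hilbert--Schmidt.
\item For $s\in\{\nu,\beta\}$ the space $\HH^s$ is an algebra, and
$\|\Phi(x)\|_{\HH^s}\le C\|\Phi\|_{C^5_b}(1+\|x\|_{\HH^s})^q$.
\item $\HH^\nu\subset W^{1,4}(D)\cap\LL^\infty$. Hence elements of $\HH^\nu$ are bounded
multipliers on $\dH^s$ for $|s|\le1$.
\end{itemize}

\noindent{\bf Assumption (A).} $F\in C^\infty(\R)$, $F(0)=0$, and each derivative of $F$ of order
at least one is bounded. The maps $\wX:[0,T]\to\dH^2$ and $\sigma:[0,T]\to(\dH^2)^m$ are
deterministic and Lipschitz continuous.

\medskip
This assumption, and those on $D$ from the introduction, hold throughout. The space of data is
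$\DD=\dH^2\times C([0,T];\LL^2)$. We identify $(X_0,f)\in\DD$ with the path
\[
z(t)=e^{-tA}X_0+\int_0^te^{-(t-s)A}f(s)\rd s .
\]
Then $C([0,T];\dH^2)\cap C^1([0,T];\LL^2)\subset\DD\subset C([0,T];\dH^\nu)$ continuously.

We work on Wiener space, with the filtration generated by the coordinate process $W$. A
{\em control} is a progressively measurable $\LL^2$-valued process with $\E\nt U^2<\infty$. By
$\E_t$ we mean the version of $\E[\cdot|\mathcal F_t]$ which freezes $\omega$ on $[0,t]$ and
integrates over the later increments. Put $W^*(t)=\sup_{s\le t}|W(s)|$ and $W^*=W^*(T)$. The
processes
\[
M(t)=\int_0^t\sigma\rd W,\qquad O(t)=\int_0^te^{-(t-s)A}\sigma(s)\rd W(s)=M(t)-\int_0^te^{-(t-s)A}AM(s)\rd s
\]
are defined for every $\omega$ through integration by parts, and
$\|M(t)\|_2+\|O(t)\|_\nu\le CW^*(t)$.

For $h\le1$, let $\mathbb V_h^1\subset\HH^1_0$ and $\mathbb V_h^0$ be the continuous piecewise
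affine and the piecewise constant functions on a quasi-uniform triangulation of a convex
polyhedron inscribed in $D$, extended by zero. Let $\Pi_h$ and $\Pi_h^0$ be the corresponding
$\LL^2$-projections, $\mathsf R_h$ the Ritz projection, and $A_h$ the discrete version of $A$. Then
$A_h\mathsf R_h=\Pi_hA$ on $\dH^2$, and for $k=1,2$ (cf.~\cite{Tho})
\begin{equation}\label{fem}
\|x-\Pi_hx\|+\|x-\mathsf R_hx\|\le Ch^k\|x\|_k,\quad \|\Pi_hx\|_1\le C\|x\|_1,\quad
\|x-\Pi^0_hx\|\le Ch\|x\|_1 .
\end{equation}

\subsection{The pathwise problem --- state, cost and adjoint}

Fix $t\in[0,T]$. Given $y\in C([t,T];\LL^2)$ and $u\in L^2(t,T;\LL^2)$, define $X$ and $G_t$ by
\begin{align*}
X(s)&=y(s)+\int_t^se^{-(s-r)A}\bigl[F(X(r))+u(r)\bigr]\rd r,\\
G_t(y,u)&=\tfrac12\nt{X-\wX}^2+\tfrac12\nt u^2+\tfrac\alpha2\|X(T)-\wX(T)\|^2 ,
\end{align*}
where norms are taken over $[t,T]$. The pathwise adjoint $p$ solves
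\begin{equation}\label{adj}
-p'+Ap=\Gamma:=X-\wX+F'(X)p,\qquad p(T)=\alpha\bigl(X(T)-\wX(T)\bigr),
\end{equation}
and we put $DG_t\,\varphi=\int_t^T(\Gamma,\varphi)\rd s+(p(T),\varphi(T))$. By the mild form of
\eqref{adj},
\begin{equation}\label{grad}
DG_t\,\varphi=(p(t),\xi)\qquad\text{for }\varphi(s)=e^{-(s-t)A}\xi .
\end{equation}

\begin{lemma}\label{path}
Let $X$ and $G_t$ belong to $(y,u)$, and let $X^1$ and $G^1_t$ belong to $(y+\varphi,u+w)$. The
following holds with constants independent of $t,y,u,\varphi,w$.
\begin{enumerate}[{\rm(i)}]
\item $|X|\le C(|y|+\nt u)$ and $|p|+\int_t^T\|p\|_{\LL^\infty}\rd s\le C\sqrt{G_t}$. Moreover,
\[
|X^1-X|+\bigl|\sqrt{G^1_t}-\sqrt{G_t}\bigr|\le C\bigl(|\varphi|+\nt w\bigr).
\]
\item $\displaystyle
\Bigl|G_t^1-G_t-DG_t\,\varphi-\int_t^T(u+p,w)\rd s-\tfrac12\nt w^2\Bigr|\le C(1+\sqrt{G_t})\,|X^1-X|^2$.
\item If $a=1+|y|_\nu+|u|$ is finite, then $|X|_\nu+|p|_\nu\le Ca$ and
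\[
|DG_t\,\varphi|\le Ca^q|\varphi|_{-\nu},\qquad \|p(s)\|_\beta\le Ca^q(T-s)^{-\gamma},\qquad
|X-y|_\beta\le C(a^q+|u|_\nu).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Gronwall's inequality and
$\|e^{-sA}x\|_{\LL^\infty}\le Cs^{-\nu/2}\|x\|$.

For (ii), the function $\xi=X^1-X-\varphi$ satisfies $\xi(t)=0$ and
$\xi'+A\xi=F'(X)(\varphi+\xi)+w+e$, where $|e|\le C(X^1-X)^2$ pointwise. Testing with $p$ gives
\[
(p(T),\xi(T))+\int_t^T(X-\wX,\xi)\rd s=\int_t^T\bigl(p,F'(X)\varphi+w+e\bigr)\rd s .
\]
Expand the squares in $G^1_t$, insert this identity, and bound the term with $e$ by (i).

For (iii), both $F(X)+u$ and $\Gamma$ are bounded by $Ca$ in $\LL^2$. As $\nu<2$, this gives first
$|X|_\nu\le Ca$ and then $|p|_\nu\le Ca$. The algebra property and $F(0)=0$ yield
$|F(X)|_\nu+|\Gamma|_\nu\le Ca^q$. The three estimates follow, since $\beta-\nu=2\gamma<2$.
\end{proof}

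\subsection{Dynamic programming --- the regret of a control}\label{dpp}

Write $G=G_0$. For any $z\in C([0,T];\LL^2)$ put
\[
\cJ(z,U)=\E\,G(z+O,U),\qquad \cV(z)=\inf_U\cJ(z,U),
\]
and denote the state by $X^{z,U}$. For $z\in\DD$ this is problem {\bf SNC}. A control is
{\em $\eps^2$-optimal} if $\cJ(z,U)<\cV(z)+\eps^2$. With each control we associate
\[
P(t)=\E_t\,p(t),\qquad g=U+P .
\]
Thus $g$ is the gradient of the reduced cost, and $Y=-P$ corresponds to the solution of the
adjoint backward SPDE in \cite{PW21}.

Restarting at time $t$ from $x\in\LL^2$ corresponds to
\begin{equation}\label{restart}
y_{t,x}(s)=z(s)+O(s)+e^{-(s-t)A}\bigl(x-z(t)-O(t)\bigr)=y_0(s)+\int_t^se^{-(s-r)A}\sigma\rd W,
\end{equation}
with deterministic $y_0$. Let $V(t,x;z)$ be the infimum of $\E\,G_t(y_{t,x},\cdot)$ over the
controls adapted to the increments of $W$ after $t$. After a time shift of the controls, $V$ is an
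infimum of continuous functions of $(t,x,z)$, so it is Borel. Define the cost-to-go and the
{\em regret} by
\[
J_t(x;z,U)=\E_t\,G_t(y_{t,x},U),\qquad R_t(x;z,U)=J_t(x;z,U)-V(t,x;z),
\]
and put $\cR_t(z,U)=R_t(X^{z,U}(t);z,U)$.

Freezing the past turns $U$ into a control of the restarted problem, so $R_t\ge0$. For $s<t$ and
$X=X^{z,U}$ we have the dynamic programming inequality
\[
V(s,X(s);z)\le\E_s\Bigl[\frac12\int_s^t\bigl(\|X-\wX\|^2+\|U\|^2\bigr)\rd r+V(t,X(t);z)\Bigr].
\]
As usual, it follows by pasting at time $t$ controls which are nearly optimal on the cells of a
fine countable partition of $\LL^2$; Lemma \ref{path} (i) provides the required continuity. Hence
\begin{equation}\label{super}
\cR_t(z,U)\text{ is a nonnegative supermartingale with }\cR_0(z,U)=\cJ(z,U)-\cV(z).
\end{equation}
We shall not need path regularity. Every jointly measurable nonnegative supermartingale $S$
satisfies
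\begin{equation}\label{doob}
\PP\bigl[\esssup_tS_t>K\bigr]\le \E S_0/K .
\end{equation}
Indeed, the essential supremum is almost surely the supremum along an independent sequence of
independent uniform times, and the discrete maximal inequality applies to finitely many of these.

\begin{lemma}\label{near}
Let $z\in C([0,T];\LL^2)$ and $0<\eps\le1$.
\begin{enumerate}[{\rm(i)}]
\item If $U$ is $\eps^2$-optimal, then $\PP[\nt g\ge a]\le C(1+|z|)\,\eps/a$ for all $a>0$.
\item Let $s\in\{0,\nu\}$ and $|z|_s<\infty$. There is an $\eps^2$-optimal control with
\begin{equation}\label{tame}
\|U(t)\|_s\le C\bigl(1+|z|_s+W^*(t)\bigr)\qquad\forall\,t,\omega .
\end{equation}
\end{enumerate}
Here $C$ is independent of $z$ and $\eps$. The same holds for the restarted problems, with $y_0$
and the increments of $W$ in place of $z$ and $W$.
\end{lemma}

\begin{proof}
(i) Let $\vartheta$ be the first time at which $\int_0^t\|g\|^2\rd s=a^2$, or $T$ if there is
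none. Put $w=-\frac\eps a\,g\,\mathbf 1_{[0,\vartheta]}$. Then $\nt w\le\eps$, and Lemma
\ref{path} gives
\[
-\eps^2\le\cJ(z,U+w)-\cJ(z,U)\le-\frac\eps a\,\E\min\{\nt g^2,a^2\}+C(1+|z|)\eps^2 .
\]

(ii) Let $U$ be $\eps^2$-optimal with state $X$, and let $\eps\to0$. By (i), \eqref{super} and
\eqref{doob}, the event $\{\nt g\le1,\ \esssup_t\cR_t(z,U)\le1\}$ has probability tending to one.
The zero control shows that $V(t,x;z)\le C(1+|z|+\|x\|)^2$. On this event, for a.e.\ $t$,
\[
\|P(t)\|^2\le CJ_t(X(t);z,U)\le C(1+|z|+\|X(t)\|)^2 .
\]
Insert $U=g-P$ into the state equation. Gronwall's inequality then gives
\begin{equation}\label{Pbound}
\|P(t)\|\le k(t):=C_1\bigl(1+|z|+W^*(t)\bigr)\qquad\text{for a.e. }t .
\end{equation}
Let $\widehat U(t)$ be the projection of $U(t)$ onto the ball of radius $k(t)$. On the same event
$\|\widehat U(t)-U(t)\|\le\|g(t)\|$, so $\nt{\widehat U-U}\to0$ in probability. Since
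$G(z+O,\widehat U)\le Ck(T)^2$, Lemma \ref{path} (i) yields
\begin{equation}\label{dom}
G(z+O,\widehat U)-G(z+O,U)\le Ck(T)\min\{k(T),\nt{\widehat U-U}\}.
\end{equation}
The right-hand side tends to zero in $L^1$. Thus $\cJ(z,\widehat U)\to\cV(z)$, which settles the
case $s=0$.

If $|z|_\nu<\infty$, let $\widehat P$ be associated with $\widehat U$. By Lemma \ref{path} (iii),
the control $-\widehat P$ satisfies \eqref{tame} with $s=\nu$. By (i), its distance from
$\widehat U$ tends to zero in probability. Arguing as in \eqref{dom}, we get
$\cJ(z,-\widehat P)\to\cV(z)$. No constant depends on the initial time.
\end{proof}

\section{A second-order bound for the value at almost all data}\label{second}

\subsection{An Ornstein--Uhlenbeck semigroup on the space of data}

Let $\mathfrak b_j$ be independent two-sided Brownian motions on an auxiliary probability space.
Put
\begin{equation}\label{probe}
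\mathfrak g_j(u)=2\int_{-\infty}^u(u-v)e^{-(u-v)}\rd\mathfrak b_j(v),\qquad
\zeta(t)=\sum_j\lambda_j^{-\beta/2}\,\mathfrak g_j(\lambda_jt)\,e_j .
\end{equation}
Each $\mathfrak g_j$ is stationary, with unit variance and $C^1$ paths. By Fernique's theorem,
$\E\sup_{[0,R]}(\mathfrak g_j^2+\mathfrak g_j'^2)\le C\ln(2+R)$. Since $\beta-2>3/2$, the series
converges in $C([0,T];\dH^2)\cap C^1([0,T];\LL^2)$. Its law $\mu$ is a centered Gaussian measure on
$\DD$.

Shifting $\mathfrak g_j$ by $k_j\in H^2(\R)$ amounts to shifting the white noise
$\mathfrak b_j'$ by $\frac12(\partial+1)^2k_j$. The Cameron--Martin norm of $\mu$ (see \cite{Bog})
therefore satisfies
\begin{equation}\label{CM}
\Bigl\|\sum_j\lambda_j^{-\beta/2}k_j(\lambda_j\,\cdot)\,e_j\Bigr\|_{\rm CM}^2\le C\sum_j\|k_j\|^2_{H^2(\R)} .
\end{equation}

Fix $z_0\in\DD$, and let $\mu_0$ be the law of $z_0+\zeta$. Constants may now depend on $z_0$.
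For $n\in\mathbb N$, let $B=B_n$ equal $A^\rho$ on the modes with $\lambda_j^\rho\le4^n$, and zero
on the others. Let $\tilde\zeta$ be an independent copy of $\zeta$, with expectation $\tE$. For
$z\in\DD$ put
\begin{equation}\label{OU}
z^{(s)}=z_0+e^{-sB/2}(z-z_0)+(1-e^{-sB})^{1/2}\tilde\zeta,\qquad \cT_s\Phi(z)=\tE\,\Phi(z^{(s)}).
\end{equation}
This is a Markov semigroup which preserves $\mu_0$. Suppose that $\Phi$ is twice continuously
differentiable in the directions $C([0,T];\operatorname{ran}B)$, and that $\Phi$ and these
derivatives have polynomial growth. Gaussian integration by parts gives
\begin{equation}\label{dynkin}
\cT_s\Phi-\Phi=\int_0^s\cT_{s'}\cL\Phi\rd s',\qquad 2\cL\Phi(z)=\tE\,D^2\Phi(z)(Z,Z)-D\Phi(z)\,\Xi,
\end{equation}
where $Z=B^{1/2}\tilde\zeta$ and $\Xi=B(z-z_0)$. Since $2\gamma>3/2$, we have uniformly in $n$ and
$t$
\begin{equation}\label{ZXi}
\tE|Z|^2_{-\gamma}+\int\|\Xi(t)\|^2_{-\beta}\rd\mu_0\le C\sum_j\lambda_j^{-2\gamma}\ln(2+\lambda_j)\le C .
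\end{equation}
In contrast, the variance
\[
c_n(x)=\tE\,Z(t,x)^2=\sum_{\lambda_j^\rho\le4^n}\lambda_j^{-\gamma}e_j(x)^2
\]
is unbounded in $L^1(D)$ for $d=2,3$. We cannot avoid this by increasing $\gamma$, because Section
\ref{stability} needs $\gamma<1$.

\subsection{Uniform bounds for the generator and for difference quotients}

The next lemma controls the generator simultaneously for all sufficiently regular controls. This
is needed because a nearly optimal control depends on the datum in an unknown way.

\begin{lemma}\label{wick}
There are measurable functions $\Psi_n:\DD\times\Omega\to[0,\infty)$, bounded in
$L^{3/2}(\mu_0\otimes\PP)$ uniformly in $n$, with the following property. If $\omega\in\Omega$,
$a\ge1$, $\varphi\in C([0,T];\dH^\beta)$ and $|u|_\nu+|\varphi|_\beta\le a(1+W^*)$, then
\[
\widehat G(z):=G(z+\varphi+O,u)-G(z+\varphi+O,0)
\]
satisfies $|\cL\widehat G(z)|\le a^q\,\Psi_n(z,\omega)$ for all $z\in\DD$.
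\end{lemma}

\begin{proof}
Let $X$ and $p$ belong to $(z+\varphi+O,u)$. Split $X=b+v$ with $b=z+O$. We write $Q$ for any
quantity of the form $Ca^q(1+|z|_\nu+W^*)^q$. By Lemma \ref{path} (iii),
\begin{equation}\label{vp}
|X|_\nu+|p|_\nu+|v|_\beta\le Q,\qquad\|p(t)\|_\beta\le Q\,(T-t)^{-\gamma}.
\end{equation}

\noindent{\bf Step 1.} The map $x\mapsto F(x)$ is smooth on $\dH^\nu$. Hence $G$ is a smooth
function of $z\in C([0,T];\dH^\nu)$, and
\[
D^2G(Z,Z)=\int_0^T\!\!\int_D\bigl(1+F''(X)p\bigr)(Z+\xi)^2\rd x\rd t+\alpha\|Z(T)+\xi(T)\|^2 ,
\]
where $\xi'+A\xi=F'(X)(Z+\xi)$ and $\xi(0)=0$. The functions $F'(X)$ and $1+F''(X)p$ are
multipliers on $\dH^{\pm\gamma}$ of norm at most $Q$. As $\gamma<1$, the smoothing of $e^{-tA}$
and Gronwall's inequality give $|\xi|_\gamma\le Q|Z|_{-\gamma}$. So all terms containing $\xi$ are
bounded by $Q|Z|_{-\gamma}^2$.

By \eqref{dynkin} and \eqref{ZXi}, $2\cL G$ is thus the sum of a term independent of $u$, a term
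bounded by $Q$, and
\begin{equation}\label{rest}
-\int_0^T(v,\Xi)\rd t-\alpha(v(T),\Xi(T))-\int_0^T\!\!\int_Dp\,\bigl[F'(b+v)\,\Xi-F''(b+v)\,c_n\bigr]\rd x\rd t .
\end{equation}
The term independent of $u$ cancels in $\widehat G$. The first two terms of \eqref{rest} are
bounded by $Q\bigl(\int_0^T\|\Xi\|_{-\beta}\rd t+\|\Xi(T)\|_{-\beta}\bigr)$.

\medskip
\noindent{\bf Step 2.} We separate $b$ from $v$ in the last term. For $k,b\in\R$ put
\[
F_k(b)=\frac1{2\pi}\int_\R\frac{F'(b+v)}{1+v^2}\,e^{-ikv}\rd v .
\]
Integration by parts shows that $\|F_k\|_{C^5_b}$ decays faster than any power of $|k|$. By Fourier
inversion,
\[
F'(b+v)=(1+v^2)\int_\R F_k(b)e^{ikv}\rd k,\qquad F''(b+v)=(1+v^2)\int_\R F_k'(b)e^{ikv}\rd k .
\]
The integral over $D$ in \eqref{rest} therefore equals
\[
\int_\R\int_D p\,(1+v^2)e^{ikv}\,\Theta_k\rd x\rd k,\qquad \Theta_k:=F_k(b)\,\Xi-F_k'(b)\,c_n .
\]
Here $\Theta_k$ depends neither on $u$ nor on $\varphi$. We complexify the function spaces. By
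\eqref{vp} and the algebra property,
$\|p(1+v^2)e^{ikv}\|_{\mathbb K}\le Q(1+|k|)^q(T-t)^{-\gamma}$. So the asserted inequality holds
with
\begin{equation}\label{Psi}
\begin{aligned}
\Psi_n=C(1+|z|_\nu+W^*)^q\Bigl[&1+\int_0^T\|\Xi\|_{-\beta}\rd t+\|\Xi(T)\|_{-\beta}\\
&+\int_0^T\!\!\int_\R\frac{(1+|k|)^q}{(T-t)^{\gamma}}\|\Theta_k(t)\|_{\mathbb K^*}\rd k\rd t\Bigr].
\end{aligned}
\end{equation}

\noindent{\bf Step 3.} It remains to bound $\Theta_k$ under $\mu_0$. Fix $t,k,\omega$ and
$\psi\in\dH^\nu$. The variables $\mathsf N_j=\mathfrak g_j(\lambda_jt)$ are independent standard
normals, and $b(t)=z_0(t)+O(t)+\sum_j\lambda_j^{-\beta/2}\mathsf N_je_j$. In the following sums,
$j$ and $l$ run over the modes of $B$, and $\partial_j=\partial/\partial\mathsf N_j$. Put
$a_j=\lambda_j^{\rho-\beta/2}\int_D\psi F_k(b)e_j\rd x$. Then
\[
\partial_la_j=\lambda_j^{\rho-\beta/2}\lambda_l^{-\beta/2}m_{jl},\qquad m_{jl}=m_{lj}=\int_D\psi F_k'(b)e_je_l\rd x .
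\]
Since $\rho-\beta=-\gamma$, we find that
\[
\int_D\psi\,\Theta_k(t)\rd x=\sum_j(\mathsf N_ja_j-\partial_ja_j)
\]
is a Gaussian divergence. Its second moment equals the expectation of
$\sum_j|a_j|^2+\sum_{j,l}\partial_la_j\,\overline{\partial_ja_l}$; see \cite[Section 1.3]{Nua}.
Because $2\rho-\beta=\nu$, the first sum is at most
\[
\|\psi F_k(b)\|_\nu^2\le C\|\psi\|^2_\nu\,\|F_k\|^2_{C^5_b}(1+\|b(t)\|_\nu)^q .
\]
The second sum equals
\[
\sum_{j,l}\lambda_j^{-\gamma}\lambda_l^{-\gamma}|m_{jl}|^2\le\sum_l\lambda_l^{-2\gamma}\sum_j|m_{jl}|^2
\le C\|\psi F_k'(b)\|^2_{\LL^\infty}\le C\|\psi\|_\nu^2\,\|F_k\|_{C_b^5}^2 .
\]
Now sum over an orthonormal basis $\{\psi\}$ of $\mathbb K$. Since $\mathbb K\subset\dH^\nu$ is
Hilbert--Schmidt,
\[
\int\|\Theta_k(t)\|^2_{\mathbb K^*}\rd\mu_0\le C\|F_k\|^2_{C^5_b}(1+W^*)^q
\]
uniformly in $n$ and $t$. By \eqref{ZXi} and Minkowski's inequality, the bracket in \eqref{Psi} is
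bounded in $L^2(\mu_0\otimes\PP)$. The factor in front of it has all moments, and H\"older's
inequality finishes the proof.
\end{proof}

Put $\widehat\cJ(z,U)=\cJ(z,U)-\cJ(z,0)$ and $\widehat\cV(z)=\cV(z)-\cJ(z,0)$. For $r>0$ define
\[
\overline\Psi_r(z,\omega)=\frac1{r^2}\int_0^{r^2}\bigl(\cT_s\Psi_n(\cdot,\omega)\bigr)(z)\rd s,\qquad
\mathcal D_r=\frac{\widehat\cV-\cT_{r^2}\widehat\cV}{r^2}.
\]
Both depend on $n$. Lemma \ref{wick} and \eqref{dynkin} show that
\begin{equation}\label{Jhat}
\bigl|\tE\,\widehat\cJ(z^{(r^2)},U)-\widehat\cJ(z,U)\bigr|\le a^qr^2\,\E\overline\Psi_r(z)
\qquad\text{if }|U|_\nu\le a(1+W^*),\ a\ge1 .
\end{equation}

\begin{theorem}\label{alex}
For every $z_0\in\DD$ and $\mu_0$-almost every $z$,
\[
\kappa(z):=\liminf_{n\to\infty}\kappa_n(z)<\infty,\qquad\text{where}\quad
\kappa_n=\max_{0\le j\le n}\bigl(|\mathcal D_{2^{-j}}|+\E\overline\Psi_{2^{-j}}\bigr).
\]
\end{theorem}

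\begin{proof}
Apply \eqref{Jhat} to the controls of Lemma \ref{near} (ii), and use
$\widehat\cV\le\widehat\cJ(\cdot,U)$. Letting $\eps\to0$, we get
\[
\mathcal D_r(z)\ge-C(1+|z|_\nu)^q\,\E\overline\Psi_r(z).
\]
Since $\cT_s$ is a contraction on $L^{3/2}(\mu_0)$, the right-hand side is bounded in
$L^1(\mu_0)$ uniformly in $n$ and $r$. By invariance, $\int\mathcal D_r\rd\mu_0=0$. Hence
$\|\mathcal D_r\|_{L^1(\mu_0)}\le C$.

Let $\cT=\cT_{4^{-n}}$, $j\le n$ and $k=4^{n-j}$. The semigroup property gives
\[
\mathcal D_{2^{-j}}=\frac1k\sum_{i=0}^{k-1}\cT^i\mathcal D_{2^{-n}},\qquad
\E\overline\Psi_{2^{-j}}=\frac1k\sum_{i=0}^{k-1}\cT^i\,\E\overline\Psi_{2^{-n}} .
\]
Hopf's maximal ergodic inequality \cite[Chapter 1]{Kre} states that a Markov operator $\cT$
preserving $\mu_0$ satisfies
$\mu_0\bigl[\sup_k|\frac1k\sum_{i<k}\cT^i\Phi|>K\bigr]\le\|\Phi\|_{L^1(\mu_0)}/K$. Thus
$\mu_0[\kappa_n>K]\le C/K$ for all $n$, and Fatou's lemma gives $\mu_0[\kappa>K]\le C/K$.
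\end{proof}

\section{Stability of nearly optimal controls for SNC}\label{stability}

In the next two lemmas we fix $z_0$ and a datum $z\in\DD$ with $\kappa(z)<\infty$. Constants may
depend on both, but not on $\eps$, $n$, $r$ or the controls. We call the numbers $2^{-j}$ dyadic.

\subsection{Uniform bounds for the regret at neighboring states}

We show that a nearly optimal control stays nearly optimal when its state is displaced, at any
time and in any direction of $\dH^\gamma$. Put $\Lambda_t=\E_t(1+W^*)^q$, with $q$ fixed and
sufficiently large.

\begin{lemma}\label{regret}
Let $0<\eps\le1$, and let $U$ be an $\eps^2$-optimal control which satisfies \eqref{tame} with
$s=\nu$. Let $X$ be its state. For every dyadic $r\in[\eps,1]$ there is a jointly measurable
supermartingale $S^r\ge\Lambda$ with $S^r_0\le C$, such that for all $t$ and $\omega$
\begin{equation}\label{reg}
R_t(X(t)+\xi;z,U)\le r^2S^r_t\qquad\text{whenever }\|\xi\|_\gamma\le2r .
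\end{equation}
\end{lemma}

\begin{proof}
Choose $n$ with $2^{-n}\le\eps$ and $\kappa_n(z)\le\kappa(z)+1$. Write $\tilde z=z^{(r^2)}$ and
$\cR_t(\cdot)=\cR_t(\cdot,U)$. By \eqref{super}, $\overline\cR_t=\tE\,\cR_t(\tilde z)$ is a
nonnegative supermartingale. By \eqref{Jhat},
\[
\overline\cR_0=\tE\bigl[\widehat\cJ(\tilde z,U)-\widehat\cV(\tilde z)\bigr]
\le\eps^2+Cr^2\,\E\overline\Psi_r(z)+r^2\mathcal D_r(z)\le Cr^2 .
\]
It is therefore enough to prove \eqref{reg} with
$S^r_t=C\bigl(r^{-2}\overline\cR_t+\Lambda_t+\E_t\overline\Psi_r(z)\bigr)$.

Fix $t$, $\omega$ and $\xi$. For every $y\in C([0,T];\LL^2)$ we have
\begin{equation}\label{sup}
\cR_t(y)=\sup_{\widehat U}\Phi_{\widehat U}(y),\qquad
\Phi_{\widehat U}(y):=\E_t\bigl[G(y+O,U)-G(y+O,\widehat U)\bigr],
\end{equation}
where $\widehat U$ equals $U(\omega)$ on $[0,t]$ and is any control of the restarted problem
afterwards.

\medskip
\noindent{\bf Step 1.} We realize $\xi$ by a change of the datum. Let $\chi:\R\to[0,1]$ be smooth,
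with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. Put $\varpi(u)=\chi(u)e^{-u}$. For
$\ell>0$ and $\eta\in\dH^\gamma$ let
\[
\varphi_\eta(s)=\chi\bigl((s-t)/\ell\bigr)\,\varpi\bigl((s-t)A\bigr)\eta,\qquad s\in[0,T].
\]
Then $X^{z+\varphi_\eta,U}(t)=X(t)+\eta+I(\eta)$, where
\[
I(\eta)=\int_{(t-\ell)^+}^te^{-(t-s)A}\bigl[F(X^{z+\varphi_\eta,U}(s))-F(X(s))\bigr]\rd s .
\]
Lemma \ref{path} (i) gives $\|I(\eta)-I(\eta')\|_\gamma\le C\ell^{1-\gamma/2}\|\eta-\eta'\|_\gamma$
with a deterministic constant. Fix $\ell$ so that this factor is at most $\frac12$. As $I(0)=0$,
the equation $\eta+I(\eta)=\xi$ has a solution with $\|\eta\|_\gamma\le4r$. Put
$\varphi=\varphi_\eta$, so that $|\varphi|_\gamma\le Cr$.

For $s\ge t$ we have $\varphi(s)=e^{-(s-t)A}\varphi(t)$. By \eqref{restart}, the data $z$ and
$z+\varphi$ define the same restarted problem. Hence
\begin{equation}\label{st1}
R_t(X(t)+\xi;z,U)=\cR_t(z+\varphi).
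\end{equation}

\noindent{\bf Step 2.} We remove the high modes. Split $\varphi=\varphi_0+\varphi_1$, where
$\varphi_0$ contains the modes with $\lambda_j^\rho\le r^{-2}$. Since
$\beta-\gamma=\gamma+\nu=\rho$,
\[
|\varphi_0|_\beta\le r^{-1}|\varphi|_\gamma\le C,\qquad|\varphi_1|_{-\nu}\le r|\varphi|_\gamma\le Cr^2 .
\]
By Lemma \ref{near} (ii) for the restarted problem, the supremum in \eqref{sup} at $y=z+\varphi$
may be restricted to controls with $|\widehat U|\le C(1+W^*)$. Apply Lemma \ref{path} (ii), (iii)
at $z+\varphi_0+O$ with increment $\varphi_1$, for both $U$ and $\widehat U$. This gives
\begin{equation}\label{st2}
\cR_t(z+\varphi)\le\cR_t(z+\varphi_0)+C\Lambda_tr^2 .
\end{equation}

\noindent{\bf Step 3.} We average over the data. Since $z+\varphi_0$ is bounded in $\dH^\nu$, the
supremum in \eqref{sup} at $y=z+\varphi_0$ may be restricted to controls with
$|\widehat U|_\nu\le C(1+W^*)$, by Lemmas \ref{path} (iii) and \ref{near} (ii). Fix such a control
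and write $\Phi=\Phi_{\widehat U}$. Apply Lemma \ref{wick} and \eqref{dynkin} to the paths of $U$
and $\widehat U$, subtract, and take $\E_t$. We obtain
\begin{equation}\label{st3}
\Phi(z+\varphi_0)\le\tE\,\Phi(\tilde z+\varphi_0)+Cr^2\,\E_t\overline\Psi_r(z).
\end{equation}

\noindent{\bf Step 4.} We absorb $\varphi_0$ into the noise. As $r\ge2^{-n}$, the modes of
$\varphi_0$ are modes of $B$, and they satisfy
$1-e^{-r^2\lambda_j^\rho}\ge\frac12r^2\lambda_j^\rho$. The functions
$u\mapsto\chi(u/(\lambda_j\ell))\varpi(u)$ are bounded in $H^2(\R)$ uniformly in $j$. So
\eqref{CM} yields
\[
\bigl\|(1-e^{-r^2B})^{-1/2}\varphi_0\bigr\|^2_{\rm CM}\le Cr^{-2}\sum_j\lambda_j^{\beta-\rho}(\eta,e_j)^2
=Cr^{-2}\|\eta\|_\gamma^2\le c_0^{-2}
\]
with a fixed $c_0>0$. Hence $\tilde z$ has the law of $z^\perp+c_0\mathsf N\varphi_0$, where
$z^\perp$ is Gaussian and $\mathsf N$ is an independent standard normal variable. By Jensen's
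inequality, $\tE|z^\perp|\le\tE|\tilde z|\le C$.

Put $H(a)=\tE\,\Phi(z^\perp+a\varphi_0)$ for $a\in\R$. Since $|\varphi_0|\le Cr$, Lemma
\ref{path} (ii) provides an affine function $H_0$ with $|H(a)-H_0(a)|\le C\Lambda_tr^2a^2$. From
$\Phi\le\cR_t$ and $\cR_t\ge0$ we get $\tE\,H(c_0\mathsf N)^+\le\overline\cR_t$. Therefore
\[
\tE\,H_0(c_0\mathsf N)^+\le\overline\cR_t+C\Lambda_tr^2 .
\]
Now $H_0\ge H_0(1)$ on one of the half-lines $(-\infty,1]$ and $[1,\infty)$, and $c_0\mathsf N$
lies in each of them with a fixed positive probability. Thus
$H_0(1)\le C(\overline\cR_t+\Lambda_tr^2)$, and
\begin{equation}\label{st4}
\tE\,\Phi(\tilde z+\varphi_0)=\tE\,H(1+c_0\mathsf N)\le H_0(1)+C\Lambda_tr^2\le C(\overline\cR_t+\Lambda_tr^2).
\end{equation}
Combine \eqref{st3} and \eqref{st4}, and take the supremum over $\widehat U$. Together with
\eqref{st1} and \eqref{st2}, this proves \eqref{reg}.
\end{proof}

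\subsection{The distance between two nearly optimal controls}

\begin{lemma}\label{two}
For all $\eps>0$, all $K\ge2$, and all $\eps^2$-optimal controls $U$ and $U'$,
\begin{equation}\label{pair}
\PP\bigl[\nt{U-U'}>K\eps\bigr]\le C(\ln K)^{-1/8}.
\end{equation}
\end{lemma}

\begin{proof}
Both controls have second moment at most $C(1+\eps^2)$. If $K\eps^2\ge1$, Chebyshev's inequality
gives the bound $C/K$. So assume that $K\eps^2<1$ and that $K$ is large. By the triangle
inequality and Lemma \ref{near} (ii), we may also assume that $U$ is as in Lemma \ref{regret}.

Primes mark the quantities which belong to $U'$. The difference $\delta=X'-X$ has continuous paths
in $\dH^\gamma$, and $\delta(0)=0$. We add the supermartingale
$\E_tG(z+O,U')+\eps^{-2}\cR_t(z,U')$ to each $S^r$, which preserves the bound $S^r_0\le C$.

\medskip
\noindent{\bf Step 1.} Claim: for dyadic $r\in[\eps,1]$, almost surely and for a.e.\ $t$,
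\begin{equation}\label{lip}
\|\delta(t)\|_\gamma\le r\quad\Longrightarrow\quad\|P(t)-P'(t)\|_{-\gamma}\le CrS^r_t .
\end{equation}
Let $\|\eta\|_\gamma\le r$, and drop $z$ and $t$ from the arguments. By \eqref{reg} and the
nonnegativity of the regret,
\begin{align*}
J_t(X+\delta+\eta;U)&\le V(X'+\eta)+r^2S^r_t\le J_t(X'+\eta;U')+r^2S^r_t,\\
J_t(X';U')&\le V(X')+\eps^2S_t^r\le J_t(X+\delta;U)+r^2S^r_t .
\end{align*}
Add these inequalities. Expand $J_t(\cdot\,;U)$ at $X$ and $J_t(\cdot\,;U')$ at $X'$, using Lemma
\ref{path} (ii) and \eqref{grad}. The result is $(P-P',\eta)\le Cr^2S^r_t$, which is \eqref{lip}.

\medskip
\noindent{\bf Step 2.} We bound the distance of the states. Choose a dyadic
$r_0\in[K^{1/4}\eps,2K^{1/4}\eps)$. Put $L=\lfloor\frac14\log_2K\rfloor-1$ and $r_k=2^kr_0$, so
that $r_L\le K^{1/2}\eps\le1$. Let $\vartheta_k$ be the first time at which
$\|\delta\|_\gamma=r_k$, and let $S^*_k=\esssup_tS_t^{r_k}\ge1$. We have
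\[
\partial_t\delta+A\delta=F(X')-F(X)-(P'-P)+(g'-g).
\]
Suppose that $\vartheta_L\le T$. Use the mild form of this equation on
$[\vartheta_{k-1},\vartheta_k]$, together with \eqref{lip} and
$\|e^{-sA}x\|_\gamma\le Cs^{-\gamma}\|x\|_{-\gamma}$. For $1\le k\le L$ we obtain
\[
r_k\le\frac{r_k}2+C_2\nt{g'-g}+C(\vartheta_k-\vartheta_{k-1})^{1/8}\,r_kS^*_k .
\]
Suppose also that $C_2\nt{g'-g}\le r_0/2$. Then $S_k^*\ge c(\vartheta_k-\vartheta_{k-1})^{-1/8}$.
At least $L/2$ of the differences $\vartheta_k-\vartheta_{k-1}$ are at most $2T/L$. So at least
$L/2$ indices satisfy $S^*_k\ge c'L^{1/8}$.

By \eqref{doob}, the expected number of such indices is at most $CL\cdot L^{-1/8}$. Markov's
inequality and Lemma \ref{near} (i) now give
\begin{equation}\label{states}
\PP\bigl[|\delta|_\gamma\ge r_L\bigr]\le CL^{-1/8}+CK^{-1/4}.
\end{equation}

\noindent{\bf Step 3.} We pass from states to controls. Put $r=r_L$. Let $\vartheta$ be the first
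time at which $\|\delta\|_\gamma=r$ or $\int_0^t\|g\|^2\rd s=r^2$, or $T$ if there is none. Let
$\overline U$ equal $U'$ up to $\vartheta$ and $U$ afterwards. We claim that
\begin{equation}\label{switch}
\cJ(z,\overline U)\le\cJ(z,U')+Cr^2 .
\end{equation}
Round $\vartheta$ up to a multiple $\vartheta^i$ of $2^{-i}T$, and define $\overline U^i$
accordingly. Since $V\le J_t(\cdot\,;z,U')$,
\[
\cJ(z,\overline U^i)\le\cJ(z,U')+\E\,R_{\vartheta^i}(X'(\vartheta^i);z,U).
\]
Where $\|\delta(\vartheta^i)\|_\gamma\le2r$, the last regret is at most $r^2S^r_{\vartheta^i}$,
and $\E S^r_{\vartheta^i}\le C$ by discrete optional stopping. The complementary event has
probability tending to zero, by continuity of $\delta$. The regret is always bounded by the
uniformly integrable family $C(\Lambda_{\vartheta^i}+|\delta|^2)$. Since
$\overline U^i\to\overline U$ in mean square, \eqref{switch} follows.

The states of $\overline U$ and $U$ differ by at most $Cr$ in $C([0,T];\LL^2)$, because the two
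controls agree after $\vartheta$. Put $w=\overline U-U$. Lemma \ref{path} (ii) and \eqref{switch}
yield
\[
\tfrac12\E\nt w^2\le\cJ(z,\overline U)-\cJ(z,U)-\E\int_0^\vartheta(g,w)\rd t+Cr^2\le Cr^2+r\,\E\nt w .
\]
Hence $\E\nt w^2\le Cr^2\le CK\eps^2$. On $\{\vartheta=T\}$ we have $w=U'-U$. Therefore
\[
\PP\bigl[\nt{U-U'}>K\eps\bigr]\le\PP\bigl[|\delta|_\gamma\ge r\bigr]+\PP\bigl[\nt g\ge r\bigr]+C/K .
\]
We conclude with \eqref{states} and Lemma \ref{near} (i).
\end{proof}

We can now state our first main result. Recall that the Gaussian measure $\mu$ from \eqref{probe}
depends only on $D$ and $T$.

\begin{theorem}\label{stab}
Let $D\subset\R^d$, $d\le3$, be bounded, smooth and convex, and let Assumption {\rm(A)} hold.
There is an $F_\sigma$ set $\GG\subset\DD$ with
\[
\mu\{\zeta:\ z_0+\zeta\in\GG\}=1\qquad\forall\,z_0\in\DD,
\]
such that the following holds for every $(X_0,f)\in\GG$. Problem {\bf SNC} has a unique optimal
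control $U^*$, and there is a constant $C$ such that every $\eps^2$-optimal control $U$ satisfies
\[
\PP\bigl[\nt{U-U^*}>K\eps\bigr]\le C(\ln K)^{-1/8}\qquad\forall\,\eps>0,\ K\ge2 .
\]
\end{theorem}

\begin{proof}
Let $\GG_k$ be the set of $z\in\DD$ for which the statement of Lemma \ref{two} holds with $C=k$.
The functions $\cJ(\cdot,U)$ and $\cV$ are continuous, so $\eps^2$-optimality of a given control
is an open condition on $z$. Hence $\GG_k$ is closed. Put $\GG=\bigcup_k\GG_k$. By Theorem
\ref{alex} and Lemma \ref{two}, $\mu_0(\GG)=1$ for every $z_0$.

Let $z\in\GG$. By \eqref{pair}, a minimizing sequence is Cauchy in probability with values in
$L^2(0,T;\LL^2)$. Its limit $U^*$ has a progressively measurable version. Since $G$ is continuous,
Fatou's lemma gives $\cJ(z,U^*)\le\cV(z)$. An optimal control is $\eps^2$-optimal for every
$\eps$. So uniqueness and the estimate follow from \eqref{pair}.
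\end{proof}

\begin{example}\label{example}
In general $\GG\ne\DD$; compare \cite{Pig,CH}. Let $d=1$, $\sigma=0$, $\alpha=0$ and $X_0=0$. Let
$F$ vanish on $(-\infty,1]$ and be positive on $(1,\infty)$. Fix a nonzero $\psi\ge0$ in
$C_c^\infty((0,T)\times D)$. For $a\ge0$ take $f=-a\psi$ and $\wX=-a(\partial_t+\Delta)\psi$. Up to
a constant, the cost as a function of the state is
\[
E_a(X)=\tfrac12\nt X^2+\tfrac12\nt{\partial_tX-\Delta X-F(X)}^2-a\int_0^T(F(X),\psi)\rd t .
\]
Let $a^*<\infty$ be the largest $a$ with $E_a\ge0$. For $a>a^*$ choose $X_a$ with $E_a(X_a)<0$;
then $\max X_a>1$. As $a\downarrow a^*$, these states are bounded in
$H^1(0,T;\LL^2)\cap L^2(0,T;\dH^2)$. A subsequence converges weakly and uniformly to some $X$ with
$\max X\ge1$ and $E_{a^*}(X)\le0$. So both $0$ and $X$ are optimal states for $a=a^*$.
\end{example}

\section{Rates of convergence for a space-time discretization of SNC}\label{rates}

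Let $\tau=T/N$, $t_n=n\tau$, $I_n=[t_n,t_{n+1})$ and $\Delta_{n+1}W=W(t_{n+1})-W(t_n)$. The space
$\UU_{h\tau}$ consists of the controls which on each $I_n$ equal an
$\mathcal F_{t_n}$-measurable, $\mathbb V^0_h$-valued variable $U^n$. Problem {\bf SNC}$_{h\tau}$
is to minimize
\[
\cJ_{h\tau}(U)=\frac12\E\Bigl[\tau\sum_{n=1}^N\|X^n-\wX(t_n)\|^2+\tau\sum_{n=0}^{N-1}\|U^n\|^2+\alpha\|X^N-\wX(T)\|^2\Bigr]
\]
over $\UU_{h\tau}$, where $X^0=\Pi_hX_0$ and
\begin{equation}\label{scheme}
X^{n+1}-X^n+\tau A_hX^{n+1}=\Pi_h\Bigl[\tau F(X^n)+\tau U^n+\int_{I_n}f\rd t+\sigma(t_n)\Delta_{n+1}W\Bigr].
\end{equation}
For $F=0$ and $f=0$ this is problem {\bf SLQ}$_{h\tau}$ of \cite{PW21}. We fix $z\in\DD$ and drop
it from the notation. In view of Theorem \ref{stab}, we have to show that discrete minimizers are
$C(\tau+h^2)$-optimal for {\bf SNC}.

\subsection{Consistency of problem {\bf SNC}$_{h\tau}$}

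\begin{lemma}\label{cons}
There is $\tau_0>0$, depending only on $F$ and $D$, such that for $\tau\le\tau_0$ and all
$U\in\UU_{h\tau}$ the solutions of \eqref{spde} and \eqref{scheme} satisfy
\[
|\cJ(U)-\cJ_{h\tau}(U)|+\max_n\E\|X(t_n)-X^n\|^2\le C(\tau+h^2)\,\mathsf U,\qquad
\mathsf U:=1+\E\nt U^2 .
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} The process $v=X-M$ solves $v'+Av=F(X)+f+U-AM$. By maximal regularity,
\[
\E\bigl[\nt{v'}^2+\nt{Av}^2+|v|_1^2\bigr]\le C\mathsf U .
\]
Comparing $v(t_n)$ with its mean over an adjacent interval and using \eqref{fem}, we get
\begin{equation}\label{proj}
\max_n\E\|(1-\Pi_h)X(t_n)\|_{-1}^2+\tau\sum_{n=0}^N\E\|(1-\Pi_h)X(t_n)\|^2\le C(\tau+h^2)^2\,\mathsf U .
\end{equation}
The error $\theta^n=\Pi_hX(t_n)-X^n$ satisfies $\theta^0=0$ and
\begin{equation}\label{erreq}
\theta^{n+1}-\theta^n+\tau A_h\theta^{n+1}=\tau A_ha^n+b^n+\tau\Pi_h\bigl[F(\Pi_hX(t_n))-F(X^n)\bigr],
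\end{equation}
where
\begin{align*}
a^n&=\frac1\tau\int_{I_n}\Bigl[\Pi_h\bigl(v(t_{n+1})-v(s)\bigr)+(\Pi_h-\mathsf R_h)\bigl(v(s)+M(t_{n+1})\bigr)+A_h^{-1}\Pi_h\varrho(s)\Bigr]\rd s,\\
\varrho(s)&=F(X(s))-F(\Pi_hX(t_n))-F'(X(t_n))\bigl(M(s)-M(t_n)\bigr),\\
b^n&=\Pi_h\int_{I_n}\Bigl[A\bigl(M(t_{n+1})-M(s)\bigr)+F'(X(t_n))\bigl(M(s)-M(t_n)\bigr)\Bigr]\rd s\\
&\qquad+\Pi_h\int_{I_n}\bigl(\sigma(s)-\sigma(t_n)\bigr)\rd W(s).
\end{align*}
Taylor's formula gives
\[
\|\varrho(s)\|\le C\bigl(\|v(s)-v(t_n)\|+\|M(s)-M(t_n)\|^2_{\LL^4}+\|(1-\Pi_h)X(t_n)\|\bigr).
\]
Hence $\tau\sum_n\E\|a^n\|^2\le C(\tau+h^2)^2\,\mathsf U$. Moreover, $\E_{t_n}b^n=0$ and
$\E\|b^n\|^2\le C\tau^3$.

\medskip
\noindent{\bf Step 2.} Put $\|\theta\|^2_{-1,h}=(\theta,A_h^{-1}\theta)$ and test \eqref{erreq}
with $A_h^{-1}\theta^{n+1}$. We have
$\E(b^n,A_h^{-1}\theta^{n+1})=\E(b^n,A_h^{-1}(\theta^{n+1}-\theta^n))$. Young's inequality
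therefore leads to
\[
\E\bigl[\|\theta^{n+1}\|_{-1,h}^2-\|\theta^n\|_{-1,h}^2+\tau\|\theta^{n+1}\|^2\bigr]
\le\E\Bigl[\frac\tau2\|\theta^n\|^2+C\tau\|\theta^{n+1}\|^2_{-1,h}+\tau\|a^n\|^2+C\|b^n\|^2\Bigr].
\]
Apply the discrete Gronwall inequality. By \eqref{fem}, $\|\theta\|_{-1}\le C\|\theta\|_{-1,h}$.
With \eqref{proj}, the error $e^n=X(t_n)-X^n$ thus satisfies
\begin{equation}\label{weak}
\max_n\E\|e^n\|^2_{-1}+\tau\sum_n\E\|e^n\|^2\le C(\tau+h^2)^2\,\mathsf U .
\end{equation}
Testing \eqref{scheme} with $A_hX^{n+1}$ gives $\max_n\E\|X^n\|_1^2\le C\mathsf U$. The bound for
the state now follows from $\|e^n\|^2\le\|e^n\|_{-1}\|e^n\|_1$.

\medskip
\noindent{\bf Step 3.} For every $n$, by \eqref{weak},
\[
\E\Bigl|\|X(t_n)-\wX(t_n)\|^2-\|X^n-\wX(t_n)\|^2\Bigr|
\le\E\bigl[\|e^n\|_{-1}\|X(t_n)+X^n-2\wX(t_n)\|_1\bigr]\le C(\tau+h^2)\,\mathsf U .
\]
By It\^o's formula, the function $t\mapsto\E\|X(t)-\wX(t)\|^2$ has the derivative
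$2\E(X-\wX,v'-\wX')+\|\sigma\|^2$. Its $L^1$-norm is at most $C\mathsf U$, so the rectangle rule
has error at most $C\tau\mathsf U$. This proves the bound for the cost.
\end{proof}

\begin{lemma}\label{approx}
If $U^*$ is optimal for {\bf SNC}, then there is $\widehat U\in\UU_{h\tau}$ with
$\cJ(\widehat U)\le\cJ(U^*)+C(\tau+h^2)$.
\end{lemma}

\begin{proof}
Lemma \ref{near} (i) gives $g=0$, that is, $U^*=-P$. The regret of $U^*$ vanishes by
\eqref{super}. So \eqref{Pbound} holds almost surely, and $|U^*|\le C(1+W^*)$. By Lemma
\ref{path} (iii), interpolation between $\dH^\nu$ and $\dH^\beta$, and \eqref{adj},
\[
|p|_1\le C(1+W^*),\qquad\|p'(t)\|\le C(1+W^*)^q(T-t)^{-1/16}.
\]
Consequently
\[
P(t)=P(0)+\int_0^t\E_s\,p'(s)\rd s+\mathcal M(t),
\]
where the integrand lies in $L^4(\Omega\times(0,T);\LL^2)$, and $\mathcal M$ is an $\LL^2$-valued
martingale with finite fourth moment. Burkholder's square function inequality gives
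\[
\E\Bigl(\sum_n\|\mathcal M(t_n+s)-\mathcal M(t_n)\|^2\Bigr)^2\le C\qquad\forall\,s\in[0,\tau].
\]
Put $\widehat U=-\Pi_h^0P(t_n)$ on $I_n$. Integrating over $s$ and using \eqref{fem}, we obtain
$\E\nt{\widehat U-U^*}^4\le C(\tau+h^2)^2$. Since $g=0$, Lemma \ref{path} yields
\[
\cJ(\widehat U)-\cJ(U^*)\le C\,\E\bigl[(1+W^*)\nt{\widehat U-U^*}^2\bigr]\le C(\tau+h^2).\qedhere
\]
\end{proof}

\subsection{Error estimates for the control and the state}

\begin{theorem}\label{rate}
Under the assumptions of Theorem \ref{stab}, let $(X_0,f)\in\GG$, and let $(X^*,U^*)$ solve
{\bf SNC}. For $h\le1$ and $\tau\le\tau_0$, let $U_{h\tau}\in\UU_{h\tau}$ satisfy
\[
\cJ_{h\tau}(U_{h\tau})\le\inf_{\UU_{h\tau}}\cJ_{h\tau}+\tau+h^2 ,
\]
and let $\{X^n\}$ be its discrete state. There is a constant $C$, independent of $h$, $\tau$ and
the choice of $U_{h\tau}$, such that for all $K\ge2$
\begin{align*}
{\rm(i)}&\quad \PP\bigl[\nt{U^*-U_{h\tau}}>K(h+\tau^{1/2})\bigr]\le C(\ln K)^{-1/8};\\
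{\rm(ii)}&\quad \max_{0\le n\le N}\PP\bigl[\|X^*(t_n)-X^n\|>K(h+\tau^{1/2})\bigr]\le C(\ln K)^{-1/8};\\
{\rm(iii)}&\quad |\cJ(U^*)-\cJ_{h\tau}(U_{h\tau})|\le C(\tau+h^2).
\end{align*}
Moreover, $\E\nt{U^*-U_{h\tau}}^2\to0$ as $h,\tau\to0$.
\end{theorem}

\begin{proof}
Comparison with the zero control shows that $\E\nt{U_{h\tau}}^2\le C$. Let $\widehat U$ be as in
Lemma \ref{approx}, and put $\eps^2=\tau+h^2$. By Lemmas \ref{cons} and \ref{approx},
\[
\cJ(U^*)\le\cJ(U_{h\tau})\le\cJ_{h\tau}(U_{h\tau})+C\eps^2\le\cJ_{h\tau}(\widehat U)+C\eps^2
\le\cJ(\widehat U)+C\eps^2\le\cJ(U^*)+C\eps^2 .
\]
This gives (iii), and Theorem \ref{stab} gives (i).

Let $X$ solve \eqref{spde} with the control $U_{h\tau}$. Then $|X^*-X|\le C\nt{U^*-U_{h\tau}}$ by
Lemma \ref{path} (i). So (ii) follows from (i), Lemma \ref{cons} and Chebyshev's inequality.

Finally, the nonnegative variables $G(z+O,U_{h\tau})$ converge to $G(z+O,U^*)$ in probability, and
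their expectations converge. Hence they converge in $L^1$. They dominate
$\frac12\nt{U_{h\tau}}^2$, which is therefore uniformly integrable along every sequence
$h,\tau\to0$. Together with (i), this proves convergence in mean square.
\end{proof}

\begin{remark}
Theorem \ref{stab} does not refer to a particular scheme. For data in $\GG$, it turns any bound
$\eps^2$ for the excess cost of an admissible control into a bound of order $\eps$ in probability
for the control itself.
\end{remark}

\begin{remark}
We give no test for whether a particular datum lies in $\GG$, and the constant $C$ is not claimed
to be uniform on $\GG$. Theorem \ref{rate} concerns nearly global minimizers; we do not claim that
the gradient descent method of \cite{PW21} finds them when $F\neq0$. The order $h+\tau^{1/2}$ in
mean square, multiplicative noise, and nonlinearities of polynomial growth are left open.
\end{remark}

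\end{document}
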